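# The Number of Additional Observations Needed for an Estimable Risk: Shrinkage-Type Estimators, and Some General Results

Claude

*Autonomous unpublished manuscript*

**Summary:** The risk of a shrinkage-type estimator often admits no uniformly consistent estimator. We determine how many additional observations it takes to replace an arbitrary estimator by one that is no worse and whose risk can be estimated.

For the mean of a $k$-variate normal distribution with identity covariance matrix, every estimator based on $n$ observations is weakly dominated in mean squared error by a penalized least squares estimator that has a strongly convex criterion and uses $N>n$ observations. If the original estimator has scaled risk $O(k)$ and $N=(1+\varepsilon)n\le 2n$, the scaled risk of the replacement can be estimated uniformly with an error of order $\min(k,k^{1/2}/\varepsilon)$. For large $k$, and in the worst case over the original estimator, no replacement achieves a smaller order.

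We also treat bounded prediction losses and i.i.d. data from an arbitrary distribution on at most $e^b$ points, where $b\ge5\log n$. Every procedure then has an asymptotically no worse randomized replacement with a uniformly consistently estimable risk if and only if the number of additional observations is of larger order than $(n\min(b,n))^{1/2}$.

## 1. Introduction and Overview

An estimator that improves on maximum likelihood loses much of its appeal if its user cannot tell how precise it is. Leeb and Pötscher (2002) proved that the risk of the James-Stein estimator cannot be estimated uniformly consistently, and obtained corresponding results for the distributions of Lasso-type and thresholding estimators. They traced these facts to one cause: the quantity to be estimated varies appreciably over parameter values that the data cannot separate. Such results concern a given estimator. They leave open whether good performance necessarily comes with this defect. We ask whether an *arbitrary* estimator can be replaced by one that is at least as good at every parameter value and whose risk can be estimated, and how many additional observations this requires.

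To fix ideas, let $Y_1,Y_2,\dots$ be independent $N(\theta,I_k)$ vectors. For an estimator $\hat\theta$ based on $n$ observations put
$$M_n(\hat\theta;\theta)=E_{n,\theta}\|\hat\theta-\theta\|^2,\qquad R_n(\hat\theta;\theta)=nM_n(\hat\theta;\theta).$$
The sample mean $\bar Y_n$ has $R_n=k$, so an estimate of the risk should have an error that is small relative to $k$.

A large dimension alone does not make this possible. Let $k\ge4$, and apply the James-Stein rule to the last $k-1$ coordinates of $\bar Y_n$ only when its first coordinate is negative. At $\theta=(tn^{-1/2},0,\dots,0)'$ the risk is $k-(k-3)\Phi(-t)$. By Lemma 3.2 of Leeb and Pötscher (2002), it cannot be estimated uniformly with error $o(k)$ from any sample of size $O(n)$. Holding out data does not help. It reveals the realized loss, which here is itself random on the scale $k$.

We show that for every $k$, every $N>n$, and every $\hat\theta$ there is a penalized least squares estimator $\tilde\theta$ with a strongly convex criterion such that
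$$M_N(\tilde\theta;\theta)\le M_n(\hat\theta;\theta)\qquad\text{for all }\theta\in\mathbb R^k. \tag{1.1}$$
There is no remainder term, and $\hat\theta$ need only be measurable. The estimator $\tilde\theta$ is a Lipschitz function of $\bar Y_N$ with constant $(1-(n/N)^{1/2})^{-1}$. This constant is best possible in every dimension.

If $R_n(\hat\theta;\theta)\le Ck$ for all $\theta$ and $N=(1+\varepsilon)n\le2n$, then Stein's unbiased risk estimator $\hat R_N$ satisfies
$$\sup_\theta\big\{E_{N,\theta}(\hat R_N-R_N(\tilde\theta;\theta))^2\big\}^{1/2}\le(3+29C^{1/2})\,k^{1/2}/\varepsilon. \tag{1.2}$$
Conversely, for large $k$ we construct a Hodges-type estimator $\hat\theta$ for which no $\tilde\theta$ satisfying (1.1) has a risk that is estimable to a smaller order than $\min(k,k^{1/2}/\varepsilon)$. As $k\to\infty$, a vanishing fraction of additional data thus suffices, and the critical fraction is $k^{-1/2}$.

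A threshold of this kind also exists without normality or quadratic loss. Section 3 considers any bounded prediction loss and i.i.d. observations from an unrestricted distribution on at most $e^b$ points. For $b\ge5\log n$, and allowing randomization and a vanishing increase in risk, the critical number of additional observations is $(n\min(b,n))^{1/2}$.

The closest positive results known to us restrict the estimator. Bellec and Zhang (2021) bound the error of Stein's (1981) risk estimator under smoothness conditions, and we use their variance identity. Abadie and Kasy (2019) treat coordinatewise shrinkage rules in growing dimension. For arbitrary estimators, Oliveira, Lei, and Tibshirani (2021) estimate the risk at an increased noise level without bias, but unbiasedness does not overcome the obstruction above. Soloff, Barber, and Willett (2024) show that bagging stabilizes the predictions of any bounded procedure. Luo and Barber (2024) show that black-box inference on the risk of a given procedure essentially requires $N/n\to\infty$, and that stability does not in general change this. Celentano and Montanari (2022) establish limits to what convex penalties can achieve.

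Several of our tools are known. Brown (1971) showed that admissible estimators of a normal mean are generalized Bayes, and Gribonval (2011) that posterior means are penalized least squares estimators. The relaxation of a penalty in Theorem 2.1(b) appears in the optimization literature; see Carlsson (2019) and Yukawa and Yamada (2024). To our knowledge, the domination result (1.1), the sharp trade-off with the accuracy of risk estimation, and the threshold in Section 3 are new.

Section 2.1 contains the domination result, Section 2.2 the estimation of the risk, and Section 2.3 the lower bound. Section 3 deals with general procedures. The proofs are collected in two appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, a prime denotes transposition, and $\Phi$ is the standard normal cdf. The letter $Z$ denotes an $N(0,I_k)$ vector. A convex function is called closed if it is lower semicontinuous, takes values in $(-\infty,\infty]$, and is finite somewhere. Its subdifferential is denoted by $\partial$.

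## 2. Estimators with an Estimable Risk in the Gaussian Model

We keep the model and notation of Section 1. Arbitrary estimators, whether of $\theta$ or of a risk, may be randomized.

### 2.1 Dominating an Arbitrary Estimator by a Shrinkage-Type Estimator

For $0<r<1$ let $\mathcal G_r$ be the class of maps
$$g(x)=\operatorname*{argmin}_{\mu\in\mathbb R^k}\{\|x-\mu\|^2+\pi(\mu)\}, \tag{2.1}$$
where $\pi+r\|\cdot\|^2$ is a closed convex function. The penalty $\pi$ need not be convex, but the criterion is strongly convex.

A closed convex function is strongly convex with modulus $\tau$ if and only if its conjugate is differentiable with a $\tau^{-1}$-Lipschitz gradient (Rockafellar and Wets (1998), Proposition 12.60). Hence $\mathcal G_r$ consists exactly of those gradients of convex functions on $\mathbb R^k$ that are Lipschitz with constant $(1-r)^{-1}$. In particular, $\mathcal G_r$ is convex and is invariant under the rescaling $g\mapsto a^{-1}g(a\,\cdot)$, $a>0$.

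**Theorem 2.1:** *Let $k\ge1$, $N>n\ge1$, and $r=(n/N)^{1/2}$.*

*(a) For every estimator $\hat\theta$ based on $n$ observations there is a $g\in\mathcal G_r$ such that $\tilde\theta=g(\bar Y_N)$ satisfies (1.1).*

*(b) Suppose $\hat\theta$ minimizes $\|\bar Y_n-\mu\|^2+p(\mu)$, where $p:\mathbb R^k\to[0,\infty]$ is finite somewhere. Let $q$ be the largest closed convex minorant of $p+\|\cdot\|^2$. Then one may take $\pi=r(q-\|\cdot\|^2)$ in (2.1). With this choice,*
$$P_{N,\theta}(\|\tilde\theta-\theta\|>t)\le P_{n,\theta}(\|\hat\theta-\theta\|>t)\qquad\text{for all }\theta\text{ and }t.$$

*(c) For every $\Lambda<(1-r)^{-1}$ there is a $\hat\theta$ for which no $\Lambda$-Lipschitz function of $\bar Y_N$ satisfies (1.1).*

**Remark 2.1:** (i) If $\hat\theta$ is coordinatewise hard thresholding at $\lambda$, part (b) gives the firm thresholding rule of Gao and Bruce (1997). It equals zero for $|x|\le r\lambda$, equals $x$ for $|x|\ge\lambda$, and interpolates linearly in between.

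(ii) If $p$ is closed and convex, then $\pi=rp$. For a Lasso-type estimator this is the familiar rule that the penalty added to the sum of squares grows like the square root of the sample size.

(iii) Convex penalties produce 1-Lipschitz maps. By part (c) they do not suffice in part (a), however large $N/n$ is.

(iv) Part (a) is an existence result. Part (b) is explicit, but the convex minorant may be hard to compute.

### 2.2 Estimating the Risk of the Dominating Estimator

**Theorem 2.2:** *Let $0<r<1$, $g\in\mathcal G_r$, and $\tilde\theta=g(\bar Y_N)$. Put*
$$\hat R_N=N\|\bar Y_N-\tilde\theta\|^2+2\operatorname{div}g(\bar Y_N)-k.$$
*Then for every $\theta$, with $R=R_N(\tilde\theta;\theta)$,*
$$\{E_{N,\theta}(\hat R_N-R)^2\}^{1/2}\le3k^{1/2}+\frac{5R^{1/2}}{1-r}. \tag{2.2}$$
*Moreover, the loss $N\|\tilde\theta-\theta\|^2$ has standard deviation at most $2R^{1/2}/(1-r)$.*

If $r=(1+\varepsilon)^{-1/2}$ and $0<\varepsilon\le1$, then $\varepsilon/4\le1-r\le\varepsilon/2$. Furthermore, (1.1) gives $R_N(\tilde\theta;\theta)\le2R_n(\hat\theta;\theta)$. Theorems 2.1 and 2.2 therefore imply (1.2). We make no claim about the cdf of the error vector $\tilde\theta-\theta$.

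The next result uses no additional data. Instead, the two risks are compared at slightly different parameter values.

**Corollary 2.3:** *Consider the linear model $Y=X\beta+u$ with $u\sim N(0,I)$, where $X$ is any non-stochastic matrix of rank $k\ge1$. Put $\rho(\hat\beta;\beta)=E_\beta\|X(\hat\beta-\beta)\|^2$. For every estimator $\hat\beta$ and every $0<r<1$ there are an estimator $\tilde\beta$ and a statistic $\hat\rho$, both based on $Y$, such that for all $\beta$*
$$\rho(\tilde\beta;\beta)\le r^{-2}\rho(\hat\beta;r\beta),\qquad\{E_\beta(\hat\rho-\rho(\tilde\beta;\beta))^2\}^{1/2}\le3k^{1/2}+\frac{5\rho(\tilde\beta;\beta)^{1/2}}{1-r}.$$

Thus the maximal risk increases by at most the factor $r^{-2}$, simultaneously over all parameter sets that are star-shaped about the origin. These include the sets of sparse vectors.

### 2.3 A Matching Lower Bound

For a finite set $\Theta_0\subset\mathbb R^k$, consider the estimator that moves $\bar Y_n$ to a nearest point of $\Theta_0$ if that point is within distance $2(k/n)^{1/2}$, and leaves $\bar Y_n$ unchanged otherwise. We call it the Hodges-type estimator associated with $\Theta_0$. By Minkowski's inequality its risk $R_n$ never exceeds $9k$.

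**Theorem 2.4:** *There are absolute constants $k_0$ and $C_0$ such that, for every $k\ge k_0$ and $n\ge1$, some Hodges-type estimator $\hat\theta$ has the following property. Let $N=(1+\varepsilon)n$ with $0\le\varepsilon\le1$, and let $\tilde\theta$ be any estimator satisfying*
$$M_N(\tilde\theta;\theta)\le M_n(\hat\theta;\theta)+\frac{k}{2048\,n}\qquad\text{for all }\theta. \tag{2.3}$$
*Put $\Delta=k/\max(1,\varepsilon k^{1/2})$. Then for every $\delta>0$,*
$$\inf_{\hat R}\sup_\theta P_{N,\theta}(|\hat R-R_N(\tilde\theta;\theta)|>\delta)\ge1-C_0(\delta/\Delta)^{1/2}, \tag{2.4}$$
*where $\hat R$ ranges over all estimators based on $N$ observations.*

The order $\Delta$ is attained by (1.2) if $\varepsilon\ge k^{-1/2}$, and by the trivial estimator $\hat R=0$ otherwise. This yields the following characterization.

**Corollary 2.5:** *Let $k\to\infty$, where $n$ and $N$ may depend on $k$ and $n\le N\le2n$. The following are equivalent.*

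*(a) For every sequence $\hat\theta$ with $\sup_\theta R_n(\hat\theta;\theta)=O(k)$ there is a sequence $\tilde\theta$ satisfying (1.1) for which $R_N(\tilde\theta;\theta)/k$ can be estimated consistently, uniformly in $\theta\in\mathbb R^k$.*

*(b) $k^{1/2}(N-n)/n\to\infty$.*

## 3. The Cost of an Estimable Risk for Arbitrary Procedures: Some General Results

Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary unknown distribution $P$ on a finite set $\mathcal X$, where $\log|\mathcal X|\le b$. For example, an observation may consist of a response and of regressors recorded to a fixed precision, in which case $b$ is proportional to the number of variables.

Let $\ell(a,x)\in[0,1]$ be the loss of an action $a$ at a new observation $x$, and put $L_P(a)=E_P\ell(a,X_1)$. A procedure $A$ based on $n$ observations has risk
$$\mathcal R_n(A;P)=E_P\,L_P(A(X_1,\dots,X_n)).$$
Randomized procedures are covered by regarding a random action as an action with the averaged loss. No stability or symmetry of $A$ is assumed.

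**Theorem 3.1:** *Let $n,m\ge1$ and $N=n+2m$. Put $B=1+b+\log n$, and define $\eta>0$ by $\eta^2=((n+m)B)^{1/2}/m$. For every procedure $A$ based on $n$ observations there are a randomized procedure $\tilde A$ and a statistic $T$, both based on $N$ observations, such that for all $P$*
$$\mathcal R_N(\tilde A;P)\le\mathcal R_n(A;P)+\eta,\qquad E_P(T-\mathcal R_N(\tilde A;P))^2\le5\eta^2. \tag{3.1}$$

The construction is explicit, though not computationally efficient. Let $\hat L(a)$ be the average loss of $a$ on the last $m$ observations, and let $d_H$ be the Hamming distance on $\mathcal X^n$. For $t\ge0$ and $x\in\mathcal X^n$ define
$$w_t(x)=\max_{y\in\mathcal X^n}\exp\{-t\hat L(A(y))-d_H(x,y)\}, \tag{3.2}$$
and let $y_t(x)$ be the first maximizer in a fixed ordering. Let $S$ range over the ordered $n$-tuples of distinct indices from $\{1,\dots,n+m\}$, and write $X_S$ for the corresponding observations. Let $W_t$ be the average of $w_t(X_S)$ over $S$.

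Put $\gamma=((n+m)/B)^{1/2}$. Draw $t$ uniformly from $[0,\gamma]$, and then draw $S$ with probability proportional to $w_t(X_S)$. The procedure and the estimate of its risk are
$$\tilde A=A(y_t(X_S)),\qquad T=-\gamma^{-1}\log W_\gamma. \tag{3.3}$$

Reweighting the subsamples evens out fluctuations that are spread over many observations. The maximization in (3.2) evens out those caused by a few. Both devices have counterparts in differential privacy (McSherry and Talwar (2007), Kasiviswanathan et al. (2013)). The random choice of $t$ makes $T$ equal to the expected validation loss of $\tilde A$ given the data.

**Theorem 3.2:** *Let $b_n\ge5\log n$ and $N=N_n\ge n$. The following are equivalent as $n\to\infty$.*

*(a) For all sequences of sample spaces with $\log|\mathcal X_n|\le b_n$, of losses with values in $[0,1]$, and of procedures $A_n$, there are randomized procedures $\tilde A_n$ and statistics $T_n$ based on $N$ observations such that*
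$$\limsup_{n\to\infty}\sup_P\{\mathcal R_N(\tilde A_n;P)-\mathcal R_n(A_n;P)\}\le0$$
*and, for every $\delta>0$,*
$$\sup_PP^N(|T_n-\mathcal R_N(\tilde A_n;P)|>\delta)\to0.$$

*(b) $(N-n)/(n\min(b_n,n))^{1/2}\to\infty$.*

**Remark 3.1:** (i) In the setting of the theorem, (a) can be achieved with $N/n\to1$ if and only if $b_n=o(n)$.

(ii) The proof shows that (b) remains necessary if only binary classification is considered, if $T_n$ may be randomized, and if the risk may increase by $1/16$.

(iii) Theorem 3.2 identifies the threshold for consistency. We do not claim that the rate $\eta$ in (3.1) is optimal.

## Appendix A: Proofs for Section 2

We write $\tau=1-r$.

**Lemma A.1:** *Let $0<r<1$, let $q$ be closed and convex, and let $g$ be given by (2.1) with $\pi=r(q-\|\cdot\|^2)$. If $2y\in\partial q(d)$, then for every $\vartheta\in\mathbb R^k$*
$$\|g(\vartheta+r(y-\vartheta))-\vartheta\|\le\|d-\vartheta\|.$$

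**Proof:** Put $x=ry+\tau\vartheta$ and $\mu=g(x)$. Since $\mu$ minimizes $\tau\|\mu\|^2-2x'\mu+rq(\mu)$, we have
$$2y+2(\tau/r)(\vartheta-\mu)=2(x-\tau\mu)/r\in\partial q(\mu).$$
Monotonicity of $\partial q$ gives $(\vartheta-\mu)'(\mu-d)\ge0$. Hence $\|\vartheta-d\|^2\ge\|\vartheta-\mu\|^2+\|\mu-d\|^2$. ∎

**Lemma A.2:** *Let $0<r<1$, and let $\rho_0(\vartheta)\in[0,\infty]$ be the mean squared error of a possibly randomized estimator of $\vartheta$ based on $\vartheta+Z$. Then some $g\in\mathcal G_r$ satisfies*
$$\rho(g,\vartheta):=E\|g(\vartheta+rZ)-\vartheta\|^2\le\rho_0(\vartheta)\qquad\text{for all }\vartheta.$$

**Proof:** Equip $\mathcal G_r$ with the topology of locally uniform convergence. A locally uniform limit of elements of $\mathcal G_r$ again belongs to $\mathcal G_r$, because the convex potentials, normalized to vanish at zero, converge together with their gradients.

The function $\rho(\cdot,\vartheta)$ is convex, and it is lower semicontinuous by Fatou's lemma. Also,
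$$\|g(\vartheta)-\vartheta\|\le\rho(g,\vartheta)^{1/2}+rk^{1/2}/\tau.$$
The Arzelà-Ascoli theorem shows that the sets $\{g:\rho(g,\vartheta)\le c\}$, $c<\infty$, are compact. By the finite intersection property it suffices to find a $g$ that works at finitely many given points $\vartheta_1,\dots,\vartheta_J$ at which $\rho_0$ is finite.

Let $\mathcal V$ be the set of $v\in\mathbb R^J$ for which some $g\in\mathcal G_r$ satisfies $\rho(g,\vartheta_j)\le v_j$ for all $j$. This set is non-empty and convex, and it is closed by the compactness just shown. It is also stable under increasing any coordinate. If $(\rho_0(\vartheta_j))_j\notin\mathcal V$, strict separation therefore yields a probability vector $(a_j)$ with
$$\sum_ja_j\rho_0(\vartheta_j)<\inf_{g\in\mathcal G_r}\sum_ja_j\rho(g,\vartheta_j). \tag{A.1}$$

The Bayes estimator for this prior, based on $y=\vartheta+Z$, is $d(y)=\nabla K(y)$, where
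$$K(y)=\log\sum_ja_j\exp(y'\vartheta_j-\|\vartheta_j\|^2/2)$$
is convex. Let $q$ be twice the conjugate of $K$, so that $2y\in\partial q(d(y))$ for all $y$. The map $g$ of Lemma A.1 then satisfies
$$\|g(\vartheta+rZ)-\vartheta\|\le\|d(\vartheta+Z)-\vartheta\|$$
for all $\vartheta$ and $Z$. Thus $\sum_ja_j\rho(g,\vartheta_j)$ is at most the Bayes risk, which is at most the left-hand side of (A.1). This is a contradiction. ∎

**Proof of Theorem 2.1:** (a) Put $\vartheta=n^{1/2}\theta$. By sufficiency, $n^{1/2}\hat\theta$ has the law of a randomized estimator based on $n^{1/2}\bar Y_n\sim\vartheta+Z$. Since $n^{1/2}\bar Y_N\sim\vartheta+rZ$, the claim follows from Lemma A.2 and the scale invariance of $\mathcal G_r$.

(b) Suppose $d$ minimizes $\|y-\mu\|^2+p(\mu)$. Then the affine function
$$\mu\mapsto p(d)+\|d\|^2+2y'(\mu-d)$$
is a minorant of $p+\|\cdot\|^2$ and agrees with it at $d$. The same is then true with $q$ in place of $p+\|\cdot\|^2$, so $2y\in\partial q(d)$. Apply Lemma A.1 with $y=\bar Y_n$, $d=\hat\theta$, and $\vartheta=\theta$, and note that $\theta+r(\bar Y_n-\theta)$ has the law of $\bar Y_N$.

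(c) We may assume $\Lambda>1$, and we use the scale of part (a). Let $e_1$ be the first unit vector and $a>1$. The estimator $a\operatorname{sgn}(y_1)e_1$ has mean squared error $4a^2\Phi(-a)$ at $\vartheta=\pm ae_1$.

Let $g$ be $\Lambda$-Lipschitz, and let $x^*$ denote $x$ with the sign of its first coordinate reversed. If $|x_1|\le(a-1)/\Lambda$, then $g_1(x)-g_1(x^*)\le2(a-1)$, and hence
$$(g_1(x)-a)^2+(g_1(x^*)+a)^2\ge2.$$
The mean squared errors of $g$ at $\pm ae_1$ therefore add up to at least
$$2P\big(|a+rZ_1|\le(a-1)/\Lambda\big)=\exp\Big\{-(1+o(1))\frac{a^2(1-\Lambda^{-1})^2}{2r^2}\Big\}$$
as $a\to\infty$. Since $1-\Lambda^{-1}<r$, this exceeds $8a^2\Phi(-a)$ for large $a$. ∎

**Proof of Theorem 2.2:** By rescaling we may assume $N=1$. Put $f(Z)=g(\theta+Z)-\theta$. Its Jacobian $J$ exists almost everywhere and is symmetric with eigenvalues in $[0,\tau^{-1}]$. The Gaussian Poincaré inequality gives
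$$\operatorname{Var}\|f\|^2\le4E\|Jf\|^2\le4R/\tau^2,$$
which is the last claim.

For Lipschitz $f$, the second-order Stein identity (Bellec and Zhang (2021)) states that
$$E(Z'f-\operatorname{tr}J)^2=E\|f\|^2+E\operatorname{tr}J^2.$$
By Stein's first-order identity and the Cauchy-Schwarz inequality,
$$E\operatorname{tr}J^2\le\tau^{-1}E\operatorname{tr}J=\tau^{-1}EZ'f\le\tau^{-1}(kR)^{1/2}.$$
Now
$$\hat R_N-R=(\|Z\|^2-k)-2(Z'f-\operatorname{tr}J)+(\|f\|^2-R).$$
The $L_2$-norm of this expression is at most
$$(2k)^{1/2}+2R^{1/2}+2\{\tau^{-1}(kR)^{1/2}\}^{1/2}+2R^{1/2}/\tau.$$
The third term is at most $k^{1/2}+R^{1/2}/\tau$, and (2.2) follows. ∎

**Proof of Corollary 2.3:** Let the $k$ columns of $U$ be an orthonormal basis of the column space of $X$. Then $x=U'Y\sim N(\vartheta,I_k)$ with $\vartheta=U'X\beta$. The least squares residual is independent of $x$ and has a known law, so $U'X\hat\beta$ is a randomized estimator of $\vartheta$ based on $x$.

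Take $g$ from Lemma A.2, and let $\tilde\beta$ be the minimum-norm solution of $X\tilde\beta=r^{-1}Ug(rx)$. Then
$$\rho(\tilde\beta;\beta)=r^{-2}E\|g(r\vartheta+rZ)-r\vartheta\|^2\le r^{-2}\rho(\hat\beta;r\beta).$$
Since $r^{-1}g(r\,\cdot)\in\mathcal G_r$, Theorem 2.2 provides $\hat\rho$. ∎

The next lemma combines the maximal code argument of Feinstein (1954) with a strong converse in the manner of Wolfowitz (1957). We give the proof because we also need the points to be well separated.

**Lemma A.3:** *For every $\alpha\in(0,1)$ there is an $A_2>0$ such that, for all sufficiently large $k$, there is a finite non-empty set $\mathcal C\subset\mathbb R^k$ with the following properties. In (b) and (c), $c$ is uniform on $\mathcal C$ and independent of $Z$.*

*(a) The points of $\mathcal C$ have norm at most $(2k)^{1/2}$ and mutual distances at least $k^{1/2}/4$.*

*(b) The point of $\mathcal C$ nearest to $c+Z$ equals $c$ with probability at least $1-\alpha$.*

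*(c) With $s=1-A_2k^{-1/2}$, no randomized rule recovers $c$ from $sc+Z$ with probability exceeding $1/2$.*

**Proof:** Let $Q=N(0,2I_k)$, and let $i(c,y)$ be the logarithm of the density of $N(c,I_k)$ with respect to $Q$. Then
$$i(c,c+Z)=\tfrac k2\log2+\tfrac14(\|c\|^2-\|Z\|^2)+\tfrac12c'Z.$$
For fixed $c$ with $\|c\|^2\le2k$, this has mean $\frac k2\log2+\frac14(\|c\|^2-k)$ and variance at most $k$. Put
$$A_1=\tfrac12+(2/\alpha)^{1/2},\qquad H=\tfrac k2\log2-A_1k^{1/2},\qquad\mathcal S=\{c:|\,\|c\|^2-k\,|\le2k^{1/2}\}.$$
Let $k\ge4$. By Chebyshev's inequality, $P(Z\in\mathcal S)\ge1/2$, and $P(i(c,c+Z)<H)\le\alpha/2$ for every $c\in\mathcal S$.

Choose a maximal family of pairs $(c_j,D_j)$, $1\le j\le M$, subject to the following conditions. The points $c_j\in\mathcal S$ have mutual distances at least $k^{1/2}/4$. The Borel sets $D_j\subseteq\{y:i(c_j,y)\ge H\}$ are disjoint and satisfy $P(c_j+Z\in D_j)\ge1-\alpha$. The family is finite because $\mathcal S$ is bounded. Put $\mathcal C=\{c_1,\dots,c_M\}$. Then (a) holds, and (b) holds because the nearest point rule is the Bayes rule.

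We claim that
$$M\ge\alpha e^H/8. \tag{A.2}$$
To prove this we may assume $M\le e^H\le2^{k/2}$. A ball of radius $k^{1/2}/4$ has volume at most $(2\pi e)^{k/2}4^{-k}$, and hence standard normal measure at most $(e^{1/2}/4)^k$. The union of the $M$ such balls around the $c_j$ thus has measure at most $((2e)^{1/2}/4)^k\le1/4$.

Let $D=\bigcup_jD_j$. For $c\in\mathcal S$ outside these balls, maximality forces $P(c+Z\in D)\ge\alpha/2$. Otherwise $c$ could be added to the family with the set $\{y:i(c,y)\ge H\}\setminus D$. Integrating over $c\sim N(0,I_k)$ gives $Q(D)\ge\alpha/8$. Since $Q(D_j)\le e^{-H}$ for every $j$, (A.2) follows.

Finally, put $A_2=4A_1+14$ and let $k>A_2^2$. The mean of $i(sc_j,sc_j+Z)$ is at most $H-3k^{1/2}$. This variable therefore exceeds $H-k^{1/2}$ with probability at most $1/4$. A rule that selects $c_j$ with probability $\phi_j(y)$ consequently succeeds with probability at most
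$$\frac14+\frac{e^{H-k^{1/2}}}{M}\sum_j\int\phi_j\,dQ\le\frac14+\frac8\alpha e^{-k^{1/2}}.$$
This is at most $1/2$ for large $k$. ∎

**Proof of Theorem 2.4:** Apply Lemma A.3 with $10\alpha^{1/2}=1/2048$, and take $\Theta_0=n^{-1/2}\mathcal C$. Choose $k_0$ so large that also $s\ge2^{-1/2}$ and $P(\|Z\|^2>4k)\le\alpha$ for $k\ge k_0$. Put $r=(n/N)^{1/2}\in[2^{-1/2},1]$ and
$$h(\vartheta)=nM_N(\tilde\theta;n^{-1/2}\vartheta).$$
Averages below are over $c\in\mathcal C$.

If $n^{1/2}\bar Y_n=c+Z$, then $\|n^{1/2}\hat\theta-c\|\le2\|Z\|$. This error is zero except on an event of average probability at most $2\alpha$. Since $E\|Z\|^4\le3k^2$, the average of $R_n(\hat\theta;n^{-1/2}c)$ is at most $4(6\alpha)^{1/2}k\le k/2048$. By (2.3), the average of $h(c)$ is at most $k/1024$.

At $\theta=n^{-1/2}rsc$, the sufficient statistic $N^{1/2}\bar Y_N$ is distributed as $sc+Z$. Whenever $\|n^{1/2}\tilde\theta-rsc\|<rsk^{1/2}/8$, the point of $rs\,\mathcal C$ nearest to $n^{1/2}\tilde\theta$ identifies $c$. By Lemma A.3(c), the average of $h(rsc)$ is therefore at least $r^2s^2k/128\ge k/512$.

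Hence $h(rsc)-h(c)\ge k/1024$ for some $c$. The risk $R_N(\tilde\theta;\cdot)$ thus changes by at least $k/1024$ along the segment from $n^{-1/2}c$ to $n^{-1/2}rsc$. Measured in units of $N^{-1/2}$, this segment has length
$$(1-rs)\|c\|/r\le\varepsilon k^{1/2}+2A_2.$$
Divide it into at most $\varepsilon k^{1/2}+2A_2+1$ pieces of length at most $N^{-1/2}$. On one of them the risk changes by an amount
$$\omega\ge\frac{\Delta}{2048(A_2+1)}.$$

The risk is finite everywhere by (2.3). Since the model is an exponential family, the risk is continuous. The chosen piece therefore contains $L=\lfloor\omega/(3\delta)\rfloor+1$ points $\theta_1,\dots,\theta_L$ whose risks are at least $3\delta$ apart. For any $\hat R$ the events
$$F_l=\{|\hat R-R_N(\tilde\theta;\theta_l)|\le\delta\}$$
are disjoint, so $P_{N,\theta_1}(F_l)\le1/L\le3\delta/\omega$ for some $l$. The likelihood ratio of $P_{N,\theta_l}$ to $P_{N,\theta_1}$ has second moment $\exp(N\|\theta_l-\theta_1\|^2)\le e$. The Cauchy-Schwarz inequality gives $P_{N,\theta_l}(F_l)\le(3e\delta/\omega)^{1/2}$, which proves (2.4). ∎

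**Proof of Corollary 2.5:** That (b) implies (a) follows from (1.2). If (b) fails, then $\Delta/k$ is bounded away from zero along a subsequence. Taking $\delta$ to be a sufficiently small fixed multiple of $k$ in (2.4) shows that (a) fails. ∎

## Appendix B: Proofs for Section 3

**Proof of Theorem 3.1:** Write $n_1=n+m$. From (3.2) we obtain
$$e^{-t}\le w_t(x)\le1,\qquad d_H(x,y_t(x))\le t,\qquad|\log w_t(x)-\log w_t(\bar x)|\le d_H(x,\bar x). \tag{B.1}$$
Let $\nu_t$ be the law of $S$ given $t$ and the data. By (B.1), its density with respect to the uniform law is at most $e^\gamma$.

Each function $t\mapsto\log w_t(x)$ is continuous and piecewise linear. Its slope is $-\hat L(A(y_t(x)))$ except at finitely many points. Since $W_0=1$,
$$T=\frac1\gamma\int_0^\gamma\sum_S\nu_t(S)\,\hat L(A(y_t(X_S)))\,dt=E[\hat L(\tilde A)\mid X_1,\dots,X_N]. \tag{B.2}$$
Furthermore, $w_\gamma(x)\ge\exp(-\gamma\hat L(A(x)))$. By Jensen's inequality, $T$ is at most the average of $\hat L(A(X_S))$ over $S$. Thus
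$$E_PT\le\mathcal R_n(A;P). \tag{B.3}$$

We next bound the bias of $T$ by a change of measure of the kind used in Russo and Zou (2016). Let $\nu^0$ be the law of $(S,y)$ under which $S$ is uniform and $y$ is uniform on the Hamming ball of radius $\gamma$ around $X_S$. This law does not involve the last $m$ observations. The ball has at most $(ne^b)^\gamma$ elements. By (B.1), the conditional law of $(S,y_t(X_S))$ given the data therefore has density at most $e^{\gamma B}$ with respect to $\nu^0$.

For real $\lambda$, Jensen's inequality and Hoeffding's lemma now give
$$\lambda E_P[L_P(\tilde A)-\hat L(\tilde A)]\le\log\Big(e^{\gamma B}E_P\int e^{\lambda\{L_P(A(y))-\hat L(A(y))\}}d\nu^0\Big)\le\gamma B+\frac{\lambda^2}{8m}.$$
Optimizing over both signs of $\lambda$ and using (B.2), we find
$$(\mathcal R_N(\tilde A;P)-E_PT)^2\le\gamma B/(2m)=\eta^2/2. \tag{B.4}$$
Together with (B.3), this proves the first inequality in (3.1).

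For the variance we use the Efron-Stein inequality in the form
$$\operatorname{Var}T\le\sum_{i=1}^NE(T-T^{(i)})^2,$$
valid whenever $T^{(i)}$ does not depend on $X_i$ (Boucheron, Lugosi, and Massart (2013), Theorem 3.1). Changing one of the last $m$ observations changes $T$ by at most $1/m$. Taking $T^{(i)}$ to be the midpoint of the resulting range, these observations contribute at most $1/(4m)$ in total.

For $i\le n_1$, let $W^{(i)}$ be the average of $w_\gamma(X_S)$ over the tuples that do not contain $i$. Put
$$T^{(i)}=-\gamma^{-1}\log W^{(i)},\qquad u_i=W^{(i)}/W_\gamma.$$
Take a uniform tuple and replace the index $i$, if present, by a uniformly chosen unused index. The result is uniform among the tuples without $i$, and at most one entry has changed. By (B.1), $|\log u_i|\le1$.

We have $\nu_\gamma(i\notin S)=u_im/n_1$. Every tuple omits exactly $m$ indices, so $\sum_iu_i=n_1$. By Maclaurin's inequality, the mean of $\prod_{i\notin S}u_i$ under the uniform law is at most $(n_1^{-1}\sum_iu_i)^m=1$. Hence
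$$\frac m{n_1}\sum_iu_i\log u_i=E_{\nu_\gamma}\log\prod_{i\notin S}u_i\le\log E_{\nu_\gamma}\prod_{i\notin S}u_i\le\gamma.$$
If $v=\log u\in[-1,1]$, then
$$u\log u-u+1=v^2\int_0^1ze^{zv}dz\ge(1-2/e)v^2\ge v^2/4.$$
It follows that
$$\sum_{i\le n_1}(T-T^{(i)})^2=\gamma^{-2}\sum_{i\le n_1}(\log u_i)^2\le\frac{4n_1}{\gamma m}=4\eta^2.$$
With (B.4), the mean squared error of $T$ is at most $4\eta^2+1/(4m)+\eta^2/2\le5\eta^2$. ∎

**Proof of Theorem 3.2:** Suppose (b) holds. For those $n$ with $b_n\le n$, use Theorem 3.1 with $m=\lfloor(N-n)/2\rfloor$, discarding one observation if necessary. Eventually $B\le2b_n$, and along these $n$
$$\eta^2\le(nB)^{1/2}/m+(B/m)^{1/2}\to0.$$
Along the remaining $n$ we have $N/n\to\infty$. There, let $\tilde A_n$ be $A_n$ applied to the first $n$ observations. Split the sample into $\lfloor N/(n+1)\rfloor$ disjoint blocks of size $n+1$. In each block apply $A_n$ to $n$ observations and evaluate the loss at the remaining one. The average of these losses is unbiased for the risk, and its variance tends to zero uniformly in $P$. This proves (a).

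Now suppose (b) fails. Put
$$s=\lfloor\min(b_n,n)/4\rfloor,\qquad h=(ns)^{1/2}.$$
Pass to a subsequence along which $N-n\le Ch$ for a constant $C$. All statements below refer to large $n$ in this subsequence. In particular, $2\le s\le h\le n$ and $N\le(1+C)n$.

Fix $\kappa\ge8C$ so large that $256(2+C+\kappa)/\kappa^2\le1/16$. Define
$$p_-=\frac1{2s},\qquad p_+=p_-+\frac\kappa h,$$
$$\mu_-=N(1+(s-1)p_-),\qquad\mu_+=n(1+(s-1)p_+),\qquad d=\lceil(\mu_-+\mu_+)/2\rceil.$$
Then $p_+<1$ and $\mu_+-\mu_-\ge\kappa h/2-2Ch\ge\kappa h/4$.

Let $V_1,\dots,V_{n^3}$ be $s\times d$ matrices over the field $\mathbb F_2$, to be chosen below. For $f\in\mathbb F_2^d$, let $P_{f,p}$ be the law of the following observation $(j,\xi,y)$. The index $j$ is uniform on $\{1,\dots,n^3\}$, and $\xi$ is an independent Bernoulli($p$) variable. If $\xi=1$, then $y=V_jf$. If $\xi=0$, then $y$ is $V_jf$ with all coordinates but the first set to zero. The sample space has $2^{s+1}n^3\le e^{b_n}$ points.

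An action predicts $y_1$ from $j$, with zero-one loss. Each observation supplies either one or $s$ linear equations for $f$. The procedure $A_n$ picks a solution $\hat f$ of the observed equations, or zero if there is none, and predicts the first coordinate of $V_j\hat f$.

Let $\alpha_+$ be the probability that the rows supplied by $n$ observations under $p_+$ fail to span $\mathbb F_2^d$. Let $\alpha_-$ be the probability that the first row of $V_j$, for a new index $j$, lies in the span of the rows supplied by $N$ observations under $p_-$. Neither depends on $f$. We claim that the matrices can be chosen so that
$$\alpha_++\alpha_-\le1/8. \tag{B.5}$$

To see this, choose their entries as independent fair bits. In the two situations the numbers of equations have means $\mu_+$ and $\mu_-$, and variances at most $(1+\kappa)h^2$ and $(1+C)h^2$. Put $u=\kappa h/16-1$. By Chebyshev's inequality, the first number is at least $d+u$ and the second is at most $d-u$, except with total probability at most $1/16$.

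In either situation all indices involved are distinct, except with probability at most $(N+1)^2/n^3$. When they are distinct, the rows involved are independent and uniform on $\mathbb F_2^d$. At least $d+u$ such rows fail to span with probability at most $2^{-u}$. A new row lies in the span of at most $d-u$ rows with probability at most $2^{-u}$. The expectation of $\alpha_++\alpha_-$ is therefore at most $1/16+o(1)$, and we can fix matrices satisfying (B.5).

We now have $\mathcal R_n(A_n;P_{f,p_+})\le1/8$ for every $f$. Suppose the risk of $\tilde A_n$ nowhere exceeds that of $A_n$ by more than $1/16$. Then $\mathcal R_N(\tilde A_n;P_{f,p_+})\le3/16$ for every $f$.

If $f$ is uniformly distributed, its posterior is uniform on the solutions of the observed equations. A label whose row lies outside the observed span is then a fair bit. The average of $\mathcal R_N(\tilde A_n;P_{f,p_-})$ over $f$ is thus at least $(1-\alpha_-)/2\ge7/16$. Consequently, for some $f$, the risks at $P_{f,p_-}$ and $P_{f,p_+}$ differ by at least $1/4$.

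The likelihood ratio of $P_{f,p_+}^N$ to $P_{f,p_-}^N$ has second moment
$$\Big(1+\frac{(p_+-p_-)^2}{p_-(1-p_-)}\Big)^N\le\exp(4\kappa^2(1+C))=:K.$$
Let $\zeta$ be the larger of the two probabilities that $T_n$ misses the respective risk by more than $1/9$. The two success events are disjoint, so the Cauchy-Schwarz inequality gives $(1-\zeta)^2\le K\zeta$. Hence $\zeta\ge1/(K+2)$ along the subsequence, and (a) fails. ∎
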